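# Power losses are more sensitive to under-regularization than least squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the worst-case squared error of regularized kernel regression with the loss $|y-t|^\alpha$, $1<\alpha<2$, when the regularization parameter is too small. Earlier upper bounds suggested that $\alpha$ near 1 tolerates this mistake better than $\alpha=2$. The exact rates show the opposite: every $\alpha<2$ is polynomially worse than least squares. Under symmetric noise the losses tie near the optimal parameter, but no $\alpha<2$ ever has a better worst-case rate, and each can diverge where least squares is uniformly consistent. Without symmetry, such divergence already occurs in Sobolev spaces.

## 1. Introduction

Regularized kernel methods learn at optimal rates if their regularization parameter is chosen correctly. Since the correct value is rarely known, one would like to use a loss that forgives a wrong choice. Steinwart, Hush and Scovel [14, Example 2.3] compared the losses $L_\alpha(y,t)=|y-t|^\alpha$ from this point of view. For a kernel with complexity exponent $p$, the best parameter of the form $\lambda=n^{-\kappa}$ has $\kappa=\kappa_0:=\frac{2}{2+p}$. For $\kappa>\kappa_0$ and symmetric noise they bounded the squared error by a multiple of
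$$n^{-\kappa_0+\frac{2}{2-\alpha}(\kappa-\kappa_0)}.$$
This improves as $\alpha$ decreases, and they suggested that $\alpha$ near 1 may be less sensitive to the choice of $\lambda$. But does this ordering belong to the estimators, or only to the bounds?

To our knowledge, later work does not decide the question. The sharper oracle inequality [13, Thm. 7.23] gives the rate $\lambda^{-p/2}/n$ for all $\alpha\in(1,2]$, but only after the estimator has been clipped; see also [5, 12]. Without clipping, Mourtada and Rosasco [10] obtain this rate for least squares and $\lambda\gtrsim1/n$. The learning curves in [1, 8] also concern estimators that are linear in the labels. Convergence rates for kernel M-estimators are given in [7].

In this work we find the exact worst-case rates for the estimators of [14], and the ordering turns out to be reversed. The reason is that for $\alpha<2$ each effective degree of freedom can carry a bias as large as its standard deviation, even if the $L_\alpha$-risk is minimized by the regression function. A kernel can add up all these biases at one point, and the smaller $\alpha$ is, the less the observations at that point resist. Accumulation of bias goes back to Neyman and Scott [11], and was studied for M-estimators by Huber [6] and Mammen [9]. Rare points of high leverage are a known source of lower bounds for least squares [16]. What is new here is that the singularity of $L_\alpha$ lets the accumulated bias reach the order of the entire norm of the estimator.

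Symmetric noise removes this bias. We show that it makes the rate independent of $\alpha$ for a range of $\kappa$ beyond $\kappa_0$. For larger $\kappa$, a second mechanism inflates the variance for every $\alpha<2$. All our labels are bounded, so we make no claim about robustness to outliers.

## 2. Exact rates for under-regularized risk minimizers

Let $H$ be the RKHS of a continuous kernel $k$ on a compact metric space $X$, and write $k_x:=k(x,\cdot)$. Fix $0<p<2$ and put $s:=p/2$. We call $H$ *admissible* if, for all $l\ge1$ and $x_1,\dots,x_l\in X$, the decreasingly ordered eigenvalues of the Gram matrix $K=(k(x_i,x_j))_{i,j}$ satisfy

$$\mu_j(K)\le l\,j^{-1/s},\qquad j=1,\dots,l. \tag{1}$$

The case $l=1$ gives $\|\cdot\|_\infty\le\|\cdot\|_H$. Entropy numbers and singular numbers of Hilbert space operators have the same polynomial decay [3]. Hence, up to a rescaling of the kernel, (1) is the assumption of [14] that the empirical $L_2$-covering numbers of the unit ball satisfy $\log\mathcal N(\delta)\le a\delta^{-p}$ for all samples.

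Let $P$ be a distribution on $X\times[-1,1]$ whose regression function $f^*(x)=\mathbb E(y|x)$ satisfies $\|f^*\|_H\le1$. For $1<\alpha\le2$, $\psi(t):=|t|^\alpha$ and a sample $T\sim P^n$, define
$$f_{T,\lambda}:=\arg\min_{f\in H}\Big(n\lambda\|f\|_H^2+\sum_{i=1}^n\psi(y_i-f(x_i))\Big).$$
As in [14], performance is measured by the excess least squares risk. Its expectation is
$$\mathcal E_\alpha(H,P):=\mathbb E\|f_{T,\lambda}-f^*\|_{L_2(P_X)}^2 .$$
The comparison is meaningful when both losses have the same target. We therefore call $P$ *$\alpha$-centered* if $f^*$ also minimizes the $L_\alpha$-risk, that is, if $\mathbb E(\psi'(y-f^*(x))|x)=0$. Every $P$ is 2-centered. We call $P$ *symmetric* if $y-f^*(x)$ is conditionally symmetric, in which case it is $\alpha$-centered for all $\alpha$.

Let $W_\alpha$ be the supremum of $\mathcal E_\alpha(H,P)$ over admissible $H$ and $\alpha$-centered $P$. Let $W_\alpha^{\rm sym}$ be the same supremum over symmetric $P$. Throughout,
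$$\lambda=b\,n^{-\kappa},\qquad b>0,\qquad \kappa_0\le\kappa<2/p,$$
and $n$ is sufficiently large. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on fixed parameters such as $\alpha,p,\kappa,b$. The benchmark for our comparison is the exponent
$$\rho_2:=\min\Big\{1-\frac{\kappa p}2,\ 2-\kappa\Big\}.$$
Our main result is the following.

**Theorem 2.1.** *For $1<\alpha<2$ we have $W_\alpha\asymp n^{-\rho_\alpha}$, where*
$$\rho_\alpha:=\min\Big\{1-\frac{\kappa p}{2}-\frac{2-\alpha}{2}\Big(\frac{\kappa}{\kappa_0}-1\Big),\ \ 2-\frac{\kappa}{\kappa_0}\Big\}.$$
*For least squares we have $W_2\asymp W_2^{\rm sym}\asymp n^{-\rho_2}$.*

All exponents agree at $\kappa=\kappa_0$. For every $\kappa>\kappa_0$ and $\alpha<2$ we have $\rho_\alpha<\rho_2$. Moreover, $\rho_\alpha$ is nondecreasing in $\alpha$, and strictly increasing if $\kappa_0<\kappa\le1$.

In [14] symmetry is used only to obtain a calibration inequality, and by (3) below this inequality holds, up to constants, for all $\alpha$-centered distributions. Nevertheless, symmetry changes the rates.

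**Theorem 2.2.** *Let $1<\alpha<2$.*

*(i) We always have $W_\alpha^{\rm sym}\gtrsim n^{-\rho_2}$.*

*(ii) If $\kappa<\min\{1,\frac3{2+p}\}$, then $W_\alpha^{\rm sym}\asymp n^{-\rho_2}$.*

*(iii) If $\kappa>1$, then $W_\alpha^{\rm sym}\gtrsim n^{-(2-\kappa)+\theta(\kappa-1)}$, where*
$$\gamma:=\frac{2-\alpha}{\alpha-1},\qquad \theta:=\frac{\gamma}{1+(\frac2p-1)(3\gamma+6+\frac2\gamma)}>0 .$$

Thus no $\alpha<2$ improves on the worst-case rate of least squares under the hypotheses of [14] either. If $p\le1$ and $1+\frac1{1+\theta}<\kappa<2$, then $W_\alpha^{\rm sym}\to\infty$ while $W_2\to0$. This interval grows as $\alpha$ decreases. We do not know the exact order of $W_\alpha^{\rm sym}$ outside the range of (ii).

Section 4 contains the proofs of both theorems. We first give three illustrations.

**Example 2.3** (Fixed cost parameter)**.** Keeping the cost parameter of a support vector machine fixed corresponds to $\kappa=1$. Then $\rho_2=1-\frac p2>0$, whereas $\rho_\alpha=1-\frac{p(4-\alpha)}4$. For $p=1$ the exact rate is $n^{-\alpha/4}$, and for $p>\frac4{4-\alpha}$ the worst-case error diverges. Since the clipped estimator has the rate $n^{-\rho_2}$, clipping is needed for this rate exactly when $\alpha<2$.

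**Example 2.4** (Sobolev spaces)**.** Let $d\ge2$, let $m>d/2+1$ be an integer, and let $H=W^m([-1,1]^d)$ carry any equivalent Hilbert norm, scaled so that (1) holds with $p=d/m$. In Section 5 we show that for all $1<\alpha<2$,

$$\sup_{P\ \alpha\text{-centered}}\mathcal E_\alpha(H,P)\gtrsim n^{-2}\lambda^{-\frac{2m+d-2}{2m-1}} . \tag{2}$$

This diverges for $\kappa>\frac{4m-2}{2m+d-2}$. That threshold is always smaller than $\min\{2,2m/d\}$, below which least squares is uniformly consistent. For $d=2$ and $m=3$ the two numbers are $5/3$ and $2$.

**Example 2.5** (A single distribution)**.** The worst pair $(H,P)$ may depend on $n$, but this is not essential. Fix $\alpha<2$, $p$ and $\kappa$, and let $\lambda=n^{-\kappa}$. In Section 5 we construct one admissible $H$ and one $\alpha$-centered $P$ with $\mathcal E_\alpha(H,P)\ge n^{-\rho_\alpha-o(1)}$ along a subsequence. The same holds with a symmetric $P$ for the exponent in Theorem 2.2 (iii).

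## 3. A lower bound in terms of kernel interpolation

The lower bounds for $\alpha<2$ in Theorem 2.1 and Example 2.4 follow from one criterion, which applies to any bounded kernel.

We write $|\cdot|$ for the Euclidean norm and set $\phi(z):=\min\{z^2,|z|^\alpha\}$. If $|\xi|\le2$, then $\psi''\ge\alpha(\alpha-1)(2+|z|)^{\alpha-2}$ between $\xi$ and $\xi-z$. Therefore

$$z\big(\psi'(\xi)-\psi'(\xi-z)\big)\ \ge\ \psi(\xi-z)-\psi(\xi)+\psi'(\xi)z\ \ge\ c_\alpha\phi(z). \tag{3}$$

Consider nodes $u_1,\dots,u_N$ with Gram matrix $K\succeq\mu I$, $\mu>0$, and a further point $u_0$. The minimal norm interpolant of data $z\in\mathbb R^N$ has squared norm $z\cdot K^{-1}z\le|z|^2/\mu$. Its value at $u_0$ is $a\cdot z$, where
$$a:=K^{-1}\big(k(u_0,u_j)\big)_{j=1}^N .$$
If $k(u_0,u_0)\le1$, then $\mu|a|^2\le a\cdot Ka\le1$, so the Lebesgue function $\|a\|_1$ is at most $\sqrt{N/\mu}$. The criterion requires that this bound be attained up to a constant.

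**Theorem 3.1.** *For $1<\alpha<2$ and $c_0>0$ there is a $\Lambda\ge1$ with the following property. Suppose that for each large $n$ we are given a kernel with $k(x,x)\le1$, points $u_0,\dots,u_N$ and $\mu>0$ such that*

$$K\succeq\mu I,\qquad \|a\|_1\ge c_0\sqrt{N/\mu},\qquad \Lambda N\lambda\le\mu\lesssim N\lambda. \tag{4}$$

*Assume that $N\to\infty$ and $N\le n^{1-\epsilon}$ for some fixed $\epsilon>0$, and put $R_N^2:=N/(n\lambda)$. Then there is an $\alpha$-centered $P$ with $f^*=0$ such that, with probability at least $1/4$,*
$$\|f_{T,\lambda}\|_{L_2(P_X)}^2\gtrsim\lambda R_N^{4-\alpha}+R_N^2/n .$$

For the proof we need a noise distribution under which the $L_\alpha$ location estimator has a bias comparable to its standard deviation.

**Lemma 3.2.** *Let $1<\alpha<2$. There are $c,C>0$ and, for all large real $r$, a distribution $Q_r$ on $[-1,1]$ with $\int y\,dQ_r=\int\psi'(y)\,dQ_r=0$ and the following property. If $|m-r|\le r^{2/3}$ and $y_1,\dots,y_m\sim Q_r$ are independent, then the minimizer $\hat t$ of $\sum_i\psi(y_i-t)$ satisfies*
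$$\mathbb E\hat t\ge c\,r^{-1/2},\qquad \mathbb E\hat t^2\le C/r .$$

*Proof.* Put $\tau:=r^{-1/2}$ and $q:=\tau^{2-\alpha}$. Let $Q_r$ have mass $q$ at $-\tau$, mass $\frac{1-q}4\pm e_1$ at $\pm1$, and mass $\frac{1-q}4\pm e_2$ at $\pm\frac12$. The two centering conditions read
$$2e_1+e_2=q\tau,\qquad 2e_1+2^{2-\alpha}e_2=\tau .$$
Since $\alpha\ne2$, they have a solution with $e_1,e_2=O(\tau)$. So $Q_r$ is a probability measure for large $r$.

We have $|\hat t|\le1$, and $\hat t>t$ holds exactly when $\sum_i\psi'(y_i-t)>0$. By (3), $\int\psi'(y-t)\,dQ_r\le-ct$ for $0<t\le1$, and similarly for negative $t$. Hoeffding's inequality gives $\Pr(|\hat t|>t)\le2e^{-crt^2}$. This proves the second bound and the uniform integrability of $\sqrt r\,\hat t$.

For fixed $u\in\mathbb R$, subtracting $\int\psi'\,dQ_r=0$ shows that
$$\sqrt r\int\psi'(y-u\tau)\,dQ_r\ \longrightarrow\ -G(u),\qquad G(u):=b_0u+\psi'(1+u)-\psi'(1),$$
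where $b_0=(\psi''(1)+\psi''(\frac12))/2$. The nonlinear part comes from the atom at $-\tau$. The variance of $\psi'(y-u\tau)$ tends to a constant $\sigma^2>0$ that does not depend on $u$. Let $Z\sim N(0,\sigma^2)$. By the central limit theorem for bounded triangular arrays, $\Pr(\sqrt r\,\hat t>u)\to\Pr(Z>G(u))$ whenever $r\to\infty$ and $m/r\to1$. Since $G$ is an increasing bijection of $\mathbb R$, we obtain $\sqrt r\,\mathbb E\hat t\to\mathbb E\,G^{-1}(Z)$.

Finally, for $u>0$,
$$G(u)+G(-u)=\psi'(1+u)+\psi'(1-u)-2\psi'(1)<0 .$$
For $u\le1$ this is strict concavity of $\psi'$ on $[0,\infty)$. For $u>1$ it follows from $\psi'(u+1)-\psi'(u-1)\le\psi'(2)<2\psi'(1)$. Hence $G^{-1}(z)+G^{-1}(-z)>0$ for $z\neq0$, and $\mathbb E\,G^{-1}(Z)>0$. $\square$

Note that $Q_r$ is within total variation distance $O(r^{\alpha/2-1})$ of the uniform distribution on $\{\pm1,\pm\frac12\}$. The lower bound therefore needs only a polynomially small violation of symmetry.

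*Proof of Theorem 3.1.* Here $c,C,c_1$ depend only on $\alpha$ and $c_0$. Since $\mu\le1$ we have $\|a\|_1>1$ for large $n$, so $u_0$ is not a node. The numbers $v_j:=\sqrt{\mu N}\,|a_j|$ satisfy $\sum v_j^2\le N$ and $c_0N\le\sum v_j\le N$. By the Cauchy–Schwarz inequality,

$$\sum_j\frac{v_j}{\sqrt{1+v_j}}\ge\frac{(\sum_jv_j)^2}{\sum_jv_j\sqrt{1+v_j}}\ge\frac{c_0^2N}{\sqrt2}. \tag{5}$$

Define
$$\pi:=\tfrac14\max\{\lambda R_N^{2-\alpha},1/n\},\qquad r:=\frac{(1-\pi)n}{\sum_j(1+v_j)},\qquad r_j:=(1+v_j)r .$$
Then $\pi\le\frac14$ and $\frac n{4N}\le r\le\frac nN$. Give $u_0$ the mass $\pi$ and the label $0$. Give $u_j$ the mass $r_j/n$ and labels from $Q_{r_j}$, reflected at $0$ if $a_j<0$. This $P$ is $\alpha$-centered with $f^*=0$.

Let $m_j$ be the number of observations at $u_j$. The inequalities of Chernoff and Markov show that, with probability at least $1/2$,

$$|m_j-r_j|\le r_j^{2/3}\quad(1\le j\le N),\qquad m_0\le n\lambda R_N^{2-\alpha}. \tag{6}$$

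For the last condition we used that $m_0<1$ means $m_0=0$. Fix inputs satisfying (6). Let $F_j(t):=\sum_{i:x_i=u_j}\psi(y_i-t)$, and let $\hat t_j$ be its minimizer. The $\hat t_j$ are independent. Lemma 3.2 and (5) give
$$\mathbb E\,a\cdot\hat t\ge c\sqrt{\frac N{\mu r}},\qquad \operatorname{Var}(a\cdot\hat t)\le\frac C{\mu r},\qquad\mathbb E|\hat t|^2\le\frac{CN}r .$$
As $N\to\infty$, with conditional probability at least $1/2$ we have both $a\cdot\hat t\ge2c_1\sqrt{N/(\mu r)}$ and $|\hat t|^2\le CN/r$. We work on this event.

First ignore the observations at $u_0$. Let $g$ minimize
$$J(f):=n\lambda\|f\|_H^2+\sum_{j=1}^NF_j(f(u_j)),$$
and put $z_j:=g(u_j)$, so that $g(u_0)=a\cdot z$. Comparing $g$ with the interpolant of $\hat t$ and using (3), we find
$$cr\sum_jv_j\phi(z_j-\hat t_j)\le\sum_j\big(F_j(z_j)-F_j(\hat t_j)\big)\le\frac{n\lambda|\hat t|^2}{\mu}\le\frac{CN}\Lambda .$$
For $0<\delta\le1$ we have $|t|\le\delta+\phi(t)/\delta$. The choice $\delta=(\Lambda r)^{-1/2}$ yields
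$$|a\cdot(z-\hat t)|\le\frac1{\sqrt{\mu N}}\sum_jv_j|z_j-\hat t_j|\le\frac{C}{\sqrt\Lambda}\sqrt{\frac N{\mu r}} .$$
Fix $\Lambda$ with $C/\sqrt\Lambda\le c_1$. Then $g(u_0)\ge c_1\sqrt{N/(\mu r)}\gtrsim R_N$.

Now $f:=f_{T,\lambda}$ satisfies $\nabla J(f)=-m_0\psi'(f(u_0))k_{u_0}$, and strong convexity gives $2n\lambda\|f-g\|_H\le\|\nabla J(f)\|_H$. With (6) we get
$$R_N\lesssim g(u_0)\le|f(u_0)|+R_N^{2-\alpha}|f(u_0)|^{\alpha-1}.$$
Since $\alpha>1$, this forces $|f(u_0)|\gtrsim R_N$. Hence $\|f\|^2_{L_2(P_X)}\ge\pi f(u_0)^2\gtrsim\pi R_N^2$, as claimed. $\square$

## 4. Proof of the main results

Put $R^2:=\lambda^{-1-s}/n$. Then $R\gtrsim1$, and the rates of Theorem 2.1 are

$$n^{-\rho_\alpha}\asymp\lambda R^{4-\alpha}+\frac{R^2}n\quad(\alpha<2),\qquad n^{-\rho_2}\asymp\lambda R^2+\frac1{n^2\lambda}. \tag{7}$$

In the upper bounds we write $\Delta:=f_{T,\lambda}-f^*$, $z_i:=\Delta(x_i)$ and $\xi_i:=y_i-f^*(x_i)\in[-2,2]$. We begin with some facts about condition (1).

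**Lemma 4.1.** *(a) If $H$ is admissible, $K$ is the Gram matrix of $l$ points, and $u>0$, then*
$$\operatorname{tr}K(K+u)^{-1}\le\frac{(l/u)^s}{1-s},\qquad\det(K+u)^{1/l}\le e^{1/s}\big(u+l^{1-1/s}\big).$$

*(b) Let $k=k_0+k_1$, where $k_0$ is a kernel of rank at most 1 with $k_0(x,x)\le\frac12$, and $k_1$ is a kernel of rank at most $M$ with $k_1(x,x)\le\nu_M:=2^{-1/s}M^{1-1/s}$. Then $H$ is admissible.*

*Proof.* (a) The trace is at most $\int_0^\infty\min\{1,(l/u)t^{-1/s}\}\,dt$. For the determinant use $u+lj^{-1/s}\le(l/j)^{1/s}(u+l^{1-1/s})$ and $l^l\le e^l\,l!$.

(b) We have $\mu_1(K)\le\operatorname{tr}K\le l$. By Weyl's inequality, $\mu_{j+1}(K)\le\mu_j(K_1)$, where $K_1$ is the Gram matrix of $k_1$. This vanishes for $j>M$, and is at most $l\nu_M/j\le l(2j)^{-1/s}\le l(j+1)^{-1/s}$ otherwise. $\square$

The next lemma controls the estimator on the sample.

**Lemma 4.2.** *Let $H$ be admissible and $P$ be $\alpha$-centered, $1<\alpha\le2$. Then $U:=n\lambda\|\Delta\|_H^2+\sum_i\phi(z_i)$ satisfies $(\mathbb EU^2)^{1/2}\lesssim n\lambda R^2$.*

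*Proof.* Condition on the inputs. The variables $\eta_i:=\psi'(\xi_i)$ are independent, centered and bounded. Take the inner product of the optimality condition $2n\lambda f_{T,\lambda}=\sum_i\psi'(\xi_i-z_i)k_{x_i}$ with $\Delta$. By (3),
$$2n\lambda\|\Delta\|_H^2+c_\alpha\sum_i\phi(z_i)\le\eta\cdot z+2n\lambda\|\Delta\|_H .$$
Let $K$ be the Gram matrix of the inputs, $S:=K(K+n\lambda)^{-1}$ and $w:=S\eta$. Since $(I-S)K(I-S)\preceq n\lambda S$, we have
$$(\eta-w)\cdot z\le(n\lambda\,\eta\cdot S\eta)^{1/2}\|\Delta\|_H .$$
With $\alpha':=\alpha/(\alpha-1)\ge2$, Young's inequality gives $w_iz_i\le\frac{c_\alpha}2\phi(z_i)+C(w_i^2+|w_i|^{\alpha'})$. As $|w|^2\le\eta\cdot S\eta$, it follows that
$$U\lesssim n\lambda+|S^{1/2}\eta|^2+\sum_i|w_i|^{\alpha'} .$$
By Hoeffding's inequality, each fixed moment norm of a linear form $v\cdot\eta$ is $\lesssim|v|$. Moreover $(S^2)_{ii}^{\alpha'/2}\le S_{ii}$. Minkowski's inequality and Lemma 4.1 now give $(\mathbb EU^2)^{1/2}\lesssim n\lambda+\operatorname{tr}S\lesssim n\lambda+\lambda^{-s}\lesssim n\lambda R^2$. $\square$

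To pass from the sample to $P_X$ without losing a logarithm, we combine a greedy basis, analyzed by determinants as in [4], with the matrix Laplace transform method. We use the following consequence of [15, Cor. 3.3]. If $A$ is a symmetric matrix and $X_1,\dots,X_n$ are independent bounded symmetric random matrices, then

$$\mathbb E\operatorname{tr}\exp\Big(A+\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(A+\sum_i\log\mathbb Ee^{X_i}\Big). \tag{8}$$

**Lemma 4.3.** *If $H$ is admissible, there is a random variable $\Gamma\ge0$ with $\mathbb E\Gamma^2\lesssim1$ such that*
$$\|f\|_{L_2(P_X)}^2\le\frac2n\sum_{i=1}^nf(x_i)^2+\frac\Gamma n\|f\|_H^2\qquad\text{for all }f\in H .$$

*Proof.* Choose $x'_1,x'_2,\dots$ successively so as to maximize the distance $d_j$ of $k_{x'_j}$ from the span of its predecessors, stopping if this distance is zero. The $d_j$ are nonincreasing, and $\prod_{j\le l}d_j^2$ is a Gram determinant. Lemma 4.1 with $u\to0$ gives $d_l^2\le e^{1/s}l^{1-1/s}$. Gram–Schmidt orthogonalization therefore produces an orthonormal basis $(e_j)$ of $H$ with $\sum_{j\ge l}e_j(x)^2\le d_l^2$ for all $x$. Put $\beta:=(1/s-1)/2$. Summation over dyadic blocks shows that $\sum_jj^\beta e_j(x)^2\le B$, where $B$ depends only on $s$.

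For finite $l$ let
$$\varphi(x):=B^{-1/2}\big(j^{\beta/2}e_j(x)\big)_{j\le l},\qquad\Sigma:=\mathbb E\varphi\varphi^\top,\qquad D:=\operatorname{diag}(j^\beta)_{j\le l}.$$
Since $|\varphi|\le1$, we have $\log\mathbb Ee^{-\varphi\varphi^\top}\preceq-\Sigma/2$. Let $\Gamma_l$ be the largest eigenvalue of $\frac n2\Sigma-D-\sum_i\varphi(x_i)\varphi(x_i)^\top$. By (8), $\mathbb Ee^{\Gamma_l}\le\sum_{j\ge1}e^{-j^\beta}<\infty$. The $\Gamma_l$ increase with $l$, so their supremum $\Gamma_\infty$ satisfies the same bound.

Each $f\in\operatorname{span}(e_1,\dots,e_l)$ has the form $v\cdot\varphi$ with $|v|^2\le v\cdot Dv=B\|f\|_H^2$. This proves the assertion for such $f$ with $\Gamma:=2B(1+\max\{\Gamma_\infty,0\})$. The general case follows by density. $\square$

The last two lemmas and the Cauchy–Schwarz inequality yield

$$\mathcal E_\alpha(H,P)\lesssim\frac1n\,\mathbb E\sum_iz_i^2+\frac{R^2}n . \tag{9}$$

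We also need a lower bound that is common to all the losses.

**Lemma 4.4.** *For $1<\alpha\le2$ we have $W_\alpha^{\rm sym}\gtrsim n^{-\rho_2}$.*

*Proof.* Let $y_1,\dots,y_m\in\{\pm1\}$ and $\tau>0$. The derivative of $\tau t^2+\sum_i\psi(y_i-t)$ equals $-\alpha\sum_iy_i$ at $0$ and is $C(m+\tau)$-Lipschitz on $[-\frac12,\frac12]$. So the minimizer satisfies

$$|t|\ge c\,\Big|\sum_iy_i\Big|\Big/(m+\tau). \tag{10}$$

We use uniformly random signs as labels, and two kernels that are admissible by Lemma 4.1.

First take the uniform distribution on $N=\lceil\lambda^{-s}\rceil$ points and the kernel matrix $\nu_NI$. The problem splits into one-dimensional problems with $\tau=n\lambda/\nu_N\asymp n/N$. Each point is observed $\asymp n/N$ times with probability at least $\frac12$. By (10), $\mathcal E_\alpha\gtrsim N/n\asymp\lambda R^2$. This suffices if $\kappa\le1$.

If $\kappa>1$, take three points with masses $\frac1n,\frac1n,1-\frac2n$ and the kernel $g\otimes g$, where $g=(\frac12,\sqrt{n\lambda},0)$. With probability tending to $e^{-2}$, the first point is not observed and the second is observed once. Then (10) with $\tau=1$ shows that $|f_{T,\lambda}|\gtrsim1$ at the second point, and hence $|f_{T,\lambda}|\gtrsim(n\lambda)^{-1/2}$ at the first. Thus $\mathcal E_\alpha\gtrsim1/(n^2\lambda)$. $\square$

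*Proof of Theorem 2.1.* We have $z_i^2\le(1+\|\Delta\|_H)^{2-\alpha}\phi(z_i)$. Lemma 4.2 and the inequalities of Cauchy–Schwarz and Jensen give $\mathbb E\sum_iz_i^2\lesssim n\lambda R^{4-\alpha}$. By (9),

$$W_\alpha\lesssim\lambda R^{4-\alpha}+R^2/n,\qquad1<\alpha\le2 . \tag{11}$$

For the converse let $\alpha<2$, and take $\Lambda$ from Theorem 3.1 with $c_0=\frac14$. Put $N:=\lfloor\frac12(\Lambda\lambda)^{-s}\rfloor$ and $\mu:=\nu_N$, so that $\Lambda N\lambda\le\mu\lesssim N\lambda$. On $X=\{0,\dots,N\}$ define
$$k(i,j):=g_ig_j+\mu\mathbf 1_{\{i=j\ge1\}},\qquad g_0:=\tfrac12,\quad g_1=\dots=g_N:=\sqrt{\mu/N}.$$
This kernel is admissible by Lemma 4.1. With $u_j:=j$ we have $K\succeq\mu I$ and $K\mathbf 1=2\mu\mathbf 1$. Hence $a=\frac14(\mu N)^{-1/2}\mathbf 1$, and (4) holds. Since $\kappa s<1$ and $R_N\asymp R$, Theorem 3.1 shows that (11) is sharp.

It remains to prove the upper bound for $\alpha=2$, the lower bound being Lemma 4.4. For $\kappa\le1$ it is contained in (11). For $\kappa>1$ we refine the leave-one-out argument of [10]. Let $A:=n\lambda+\sum_{i\le n}k_{x_i}\otimes k_{x_i}$, so that $\Delta=A^{-1}(\sum_i\xi_ik_{x_i}-n\lambda f^*)$. Since $n\lambda\le1$ and $\operatorname{Var}(\xi_i|x_i)\le1$, the expectation of $\Delta(x)^2$ given the inputs is at most $\langle k_x,A^{-1}k_x\rangle$. Add an independent input $x_{n+1}$. By exchangeability,
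$$\mathcal E_2(H,P)\le\frac1{n+1}\,\mathbb E\sum_{i=1}^{n+1}q_i,\qquad q_i:=\Big\langle k_{x_i},\Big(n\lambda+\sum_{j\ne i}k_{x_j}\otimes k_{x_j}\Big)^{-1}k_{x_i}\Big\rangle .$$
Relabel the points so that $q_1\ge q_2\ge\dots$, and let $K_l$ be the Gram matrix of the first $l$. The Sherman–Morrison formula gives
$$\sum_i\frac{q_i}{1+q_i}=\operatorname{tr}K_{n+1}(K_{n+1}+n\lambda)^{-1}\lesssim\lambda^{-s}.$$
Let $q_i'\ge q_i$ be defined like $q_i$, but with the sum restricted to $j<i$. The matrix determinant lemma shows that
$$(1+q_l)^l\le\prod_{i\le l}(1+q'_i)=\det\big(I+K_l/(n\lambda)\big).$$
By Lemma 4.1, $1+q_l\le e^{1/s}(1+b_l)$ with $b_l:=l^{1-1/s}/(n\lambda)$. So $q_l\lesssim q_l/(1+q_l)$ if $b_l\le1$, and $q_l\lesssim b_l$ otherwise. The sum of those $b_l$ that exceed 1 is at most of order
$$\frac1{n\lambda}\ \ (s<\tfrac12),\qquad\frac{\log n}{n\lambda}\ \ (s=\tfrac12),\qquad(n\lambda)^{-\frac s{1-s}}\ \ (s>\tfrac12).$$
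The last two are $\lesssim\lambda^{-s}$ because $\kappa s<1$. Thus $\sum_iq_i\lesssim\lambda^{-s}+1/(n\lambda)$, and (7) completes the proof. $\square$

Part (i) of Theorem 2.2 is Lemma 4.4. For part (ii) we show that symmetry keeps the estimator bounded on the sample. We use the familiar device of recovering a minimizer from the minimal value of a linearly perturbed problem. We also use [2, Thm. 5.3]: if a function $D$ of independent uniform signs satisfies $\sum_i(D^{(i)}-D)^2\le V$ everywhere, where $D^{(i)}$ arises from flipping the $i$th sign, then

$$\Pr(|D-\mathbb ED|>t)\le2e^{-t^2/V}. \tag{12}$$

*Proof of Theorem 2.2 (ii).* Condition on the $x_i$ and $|\xi_i|$, so that only the signs of the $\xi_i$ are random. Let $\tilde\psi$ be the even $C^1$ function that agrees with $\psi$ on $[-4,4]$ and has second derivative $\psi''(4)$ outside this interval. Define
$$J(f):=n\lambda\|f\|_H^2+\sum_i\tilde\psi(\xi_i-f(x_i)),\qquad\|f\|_*^2:=n\lambda\|f\|_H^2+\sum_if(x_i)^2 .$$
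Then $J$ is strongly convex with respect to $\|\cdot\|_*$, with a constant depending only on $\alpha$.

The numbers $h_i:=\sup_{f\neq0}f(x_i)^2/\|f\|_*^2$ are the diagonal entries of $K(K+n\lambda)^{-1}$. They can only increase when other sample points are deleted. By Lemma 4.1, any $l$ of them have sum $\lesssim(l/(n\lambda))^s$. Hence the $l$th largest is $\lesssim l^{s-1}(n\lambda)^{-s}$, and since $n\lambda\ge1$,

$$\sum_ih_i^2\lesssim(1+\lambda^{-2s}/n)\log n. \tag{13}$$

Fix an index $j$ and put $Z(f):=\sqrt{n\lambda}\,f(x_j)$, so that $|Z(f)|\le\|f\|_*$. For $t\ge0$ let $g_t$ be the minimizer and $\Phi_t$ the minimum of $J-tZ$. Strong convexity gives $\|g_t-g_0\|_*\le C_1t$. The difference $D:=\Phi_0-\Phi_t$ satisfies
$$tZ(g_0)\le D\le tZ(g_t)\le tZ(g_0)+C_1t^2 .$$
As $g_0$ is an odd function of the signs, $\mathbb EZ(g_0)=0$. Consequently,

$$|tZ(g_0)-(D-\mathbb ED)|\le C_1t^2 . \tag{14}$$

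Flipping the $i$th sign adds $\chi_i(f(x_i))$ to $J(f)$, where $\chi_i(z):=\tilde\psi(z+\xi_i)-\tilde\psi(z-\xi_i)$ is $C$-Lipschitz. We bound the new minimum from above by evaluating at $g_t$, and from below by strong convexity. This gives
$$0\ge\Phi_t^{(i)}-\Phi_t-\chi_i(g_t(x_i))\ge\min_{e\ge0}\big(ce^2-C\sqrt{h_i}\,e\big)\ge-C'h_i .$$
Applying this at $t$ and at $0$, we get $|D^{(i)}-D|\lesssim|g_t(x_i)-g_0(x_i)|+h_i$. Hence $\sum_i(D^{(i)}-D)^2\lesssim t^2+\sum_ih_i^2$. With $t:=\sqrt{n\lambda}/(2C_1)$, (12) and (14) yield
$$\Pr\big(|g_0(x_j)|>1\big)\le2\exp\Big(-\frac{c\,(n\lambda)^2}{n\lambda+\sum_ih_i^2}\Big).$$
By (13), the conditions $\kappa<1$ and $\kappa<\frac3{2+p}$ make the fraction larger than a positive power of $n$. So $\max_j|g_0(x_j)|\le1$ outside an event whose probability decays faster than every power of $n$.

Let $\tilde\Delta$ minimize $J+2n\lambda\langle f^*,\cdot\rangle$. Strong convexity in $H$ gives $\|\tilde\Delta-g_0\|_H\le\|f^*\|_H\le1$. Outside the exceptional event we thus have $|\tilde\Delta(x_i)|\le2$ and $|\xi_i-\tilde\Delta(x_i)|\le4$ for all $i$. Then $f^*+\tilde\Delta$ satisfies the optimality condition for the loss $\psi$, so $\Delta=\tilde\Delta$ and $z_i^2\le2\phi(z_i)$. On the exceptional event we use $|z_i|\le1+\lambda^{-1/2}$. Lemma 4.2 and (9) give $\mathcal E_\alpha(H,P)\lesssim\lambda R^2+R^2/n\lesssim n^{-\rho_2}$. $\square$

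For part (iii) we exploit that $\psi''$ is large at small residuals. An observation that is almost interpolated holds its fitted value very firmly. A sum of many such values therefore keeps fluctuating even when it is strongly penalized.

*Proof of Theorem 2.2 (iii).* Here $c,C$ depend only on $\alpha$. Let $\epsilon>0$ be a small constant, and set
$$\omega:=(n\lambda)^{\theta/\gamma},\qquad q:=\omega^\gamma,\qquad v_0:=\omega^{3+1/\gamma},\qquad M:=\lfloor\epsilon q^{-3}v_0^{-2}\rfloor,\qquad\beta:=\frac{v_0}{2\sqrt{qM}} .$$
Then $\omega\to0$ and $qM\to\infty$. By the definition of $\theta$, for small $\epsilon$,

$$n\lambda/\omega=(q^3v_0^2)^{1/s-1}\le(\epsilon/M)^{1/s-1}\le\nu_M . \tag{15}$$

In particular $M\le(n\lambda)^{-s/(1-s)}$. Since $\kappa s<1$, the number $L:=(n-1-qM)/M$ exceeds a positive power of $n$.

Let $X=\{u_0,A_1,\dots,A_M,B_1,\dots,B_M\}$. For $z\in\mathbb R^M$ write $Z:=\sum_jz_j$. Let $H$ consist of the functions
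$$f_z(A_j):=z_j,\qquad f_z(B_j):=(\omega/L)^{1/\alpha}z_j,\qquad f_z(u_0):=\frac12\sqrt{\frac{\beta}{n\lambda}}\;Z,$$
with the norm given by $n\lambda\|f_z\|_H^2:=\omega|z|^2+\beta Z^2$. Then $k(u_0,u_0)\le\frac14$, and $k(x,x)\le n\lambda/\omega$ at all other points. Split $H$ into the span of $k_{u_0}$ and its orthogonal complement. The kernel of the complement vanishes at $u_0$, so (15) and Lemma 4.1 show that $H$ is admissible.

Give each $A_j$ the mass $q/n$ and a uniformly random sign as label. Give each $B_j$ the mass $L/n$ and $u_0$ the mass $1/n$, all with label $0$. This $P$ is symmetric with $f^*=0$. By the inequalities of Chernoff and Markov, the following hold together with probability at least $1/4$:

- $u_0$ is not observed;
- each $B_j$ is observed between $L/2$ and $2L$ times;
- the $A_j$ receive between $qM/2$ and $2qM$ observations in total;
- at most $10q^2M$ pairs of observations fall on a common $A_j$.

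Fix such inputs. Then between $qM/4$ and $2qM$ of the $A_j$ are observed exactly once. The estimator minimizes $\beta Z^2+\sum_jF_j(z_j)$, where
$$F_j(t):=\omega t^2+\omega_j|t|^\alpha+\sum_{i:x_i=A_j}\psi(y_i-t),\qquad\omega/2\le\omega_j\le2\omega .$$
With $\zeta_j:=(F_j')^{-1}$, its coordinates satisfy $z_j=\zeta_j(-2\beta Z)$. We bound $|\zeta_j(v)-\zeta_j(0)|$ for $|v|\le v_0$, using $1/(\alpha-1)=1+\gamma$.

If $A_j$ is not observed, then $\zeta_j(0)=0$ and $|\zeta_j(v)|\le(2v_0/\omega)^{1+\gamma}=Cq^2v_0$.

If $A_j$ is observed, then $|\zeta_j(v)|\le2$ and $F_j''\ge c$ on $[-2,2]$. Hence $|\zeta_j(v)-\zeta_j(0)|\le Cv_0$.

If $A_j$ is observed exactly once, with label $y$, then the equation $F_j'(\zeta_j(v))=v$ also gives $|\psi'(y-\zeta_j(v))|\le C\omega$. So $\zeta_j(v)$ lies within $C\omega^{1+\gamma}$ of $y$. On this interval $F_j''\ge c\omega^{-\gamma}=c/q$. Hence $|\zeta_j(v)-\zeta_j(0)|\le Cqv_0$, and moreover $|\zeta_j(0)|\ge\frac12$.

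Summing over the points observed never, once, and more than once, we obtain

$$\sum_j|\zeta_j(v)-\zeta_j(0)|\le Cq^2Mv_0\le C\sqrt\epsilon\sqrt{qM}\le\tfrac1{12}\sqrt{qM},\qquad|v|\le v_0, \tag{16}$$

if $\epsilon$ is small enough. The $\zeta_j(0)$ are independent and symmetric, and $\sum_j\zeta_j(0)^2\ge qM/16$. By the Paley–Zygmund inequality, applied conditionally on their absolute values, $|\sum_j\zeta_j(0)|\ge\frac16\sqrt{qM}$ with probability at least $\frac1{12}$.

On this event, either $|Z|>\sqrt{qM}$, or $2\beta|Z|\le v_0$ and (16) applies. In both cases $|Z|\ge\frac1{12}\sqrt{qM}$. Therefore
$$\mathcal E_\alpha(H,P)\gtrsim\frac1n\cdot\frac{\beta qM}{n\lambda}\asymp\frac1{n^2\lambda\,q}=\frac{(n\lambda)^{-\theta}}{n^2\lambda},$$
which is the assertion. $\square$

## 5. Examples

It remains to verify the claims of Examples 2.4 and 2.5.

We begin with the Sobolev space, for which we check (4) with nodes that zigzag around a hyperplane. Let $D$ be a constant to be fixed below. For a large integer $M$ put
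$$h:=\frac1{2M},\qquad\delta:=Dh^{m-1/2},\qquad u_j:=\big(hj,(-1)^{j_1}\delta\big),\quad j\in\{1,\dots,M\}^{d-1},$$
so that $N=M^{d-1}$. Bump functions with disjoint supports of radius $h/2$ interpolate any data $z$ with squared norm at most $Ch^{d-2m}|z|^2$. Hence $K\succeq\mu I$ with $\mu:=ch^{2m-d}$.

Let $f$ be the minimal norm interpolant of the function $e(x):=x_d$ at these nodes, so that $\|f\|_H\le\|e\|_H$. Since $H$ embeds compactly into $C^1$, there is a $c_1>0$, independent of $h$ and $D$, such that $\|f\|_\infty\le c_1$ implies $\|\partial_df\|_\infty\le\frac12$.

Suppose that $\|f\|_\infty\le c_1$. Then $(-1)^{j_1}f(hj,0)\ge\delta/2$ for all $j$. For $j_1\le M-m$, the $m$th difference of $f$ at $(hj,0)$, with step $h$ in the first coordinate, therefore has absolute value at least $\delta$. This difference vanishes on polynomials of degree less than $m$. The Bramble–Hilbert lemma and scaling give
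$$\delta^2\le Ch^{2m-d}\,|f|^2_{W^m(I_j)},$$
where $I_j$ is the cube with center $(hj,0)$ and side $2mh$. There are $\asymp h^{1-d}$ such cubes, and they have bounded overlap. Summation yields
$$D^2h^{2m-d}=h^{1-d}\delta^2\le Ch^{2m-d}\|e\|_H^2,$$
with $C$ independent of $D$. We fix $D$ so large that this is false.

Thus there is a point $u_0$ with $c_1<|f(u_0)|\le\delta\|a\|_1$. Since $\sqrt{N/\mu}\asymp h^{1/2-m}$, the second condition in (4) holds with some $c_0$ independent of $M$. Since $\mu/N\asymp h^{2m-1}$, the third holds for a suitable $M\asymp\lambda^{-1/(2m-1)}$. Then
$$N\asymp\lambda^{-\frac{d-1}{2m-1}}\le\lambda^{-s},$$
so Theorem 3.1 applies. Its term $R_N^2/n=N/(n^2\lambda)$ is the right-hand side of (2).

We turn to Example 2.5. Let $n^{-\rho}$ be the lower bound in Theorem 2.1 or in Theorem 2.2 (iii). For $l\ge1$ let $(X_l,k_l,P_l)$ be the finite example from the corresponding proof, built for a sample size $n_l$ and for $b=2^{l(1/s+1-\kappa)}$. Let $X$ be the one-point compactification of the disjoint union of the $X_l$, and let $P:=\sum_l2^{-l}P_l$. Let $k$ equal $2^{-l/s}k_l$ on $X_l\times X_l$ and vanish elsewhere. This kernel is continuous. The Gram matrix of any $r$ points has at most $\sum_l2^{-l}(r/t)^s=(r/t)^s$ eigenvalues of size at least $t$, which is equivalent to (1).

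Now take $n=2^ln_l$ and $\lambda=n^{-\kappa}$. The optimization problem splits over the blocks, and on $X_l$ its penalty is exactly the one for which that block was built. Each point of $X_l$ also has the same expected number of observations as before. The probability estimates for (6), and for the four conditions in the proof of Theorem 2.2 (iii), therefore remain valid. The rest of both proofs is conditional on the inputs. Hence $\mathcal E_\alpha(H,P)\ge c_l\,n^{-\rho}$, where $c_l>0$ does not depend on $n_l$. Choosing $n_l$ so large that $c_l\ge n^{-1/l}$ proves the claim.
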